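# Differentially Private Secure Multiplication over Quantum Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\mathsf N$ nodes that compute the inner product of two private fixed-point vectors of length $n$, subject to $\mathsf E$ erasures and $\mathsf A$ erroneous results. The decoder is linear in any $\mathsf K=\mathsf N-\mathsf E-2\mathsf A$ correct results, where $\mathsf T<\mathsf K\le 2\mathsf T$. Each input must be $(\epsilon,\delta)$-differentially private against $\mathsf T$ nodes colluding with the other input's owner. The colluders may do anything that leaves the state of the remaining parties unchanged.

For $\epsilon\le1$ and $\delta\le c_0\epsilon$, with $c_0$ a small absolute constant, we determine the optimal mean square error up to constant factors, for any number of rounds. It is $\Theta(n/\epsilon^4)$ with classical links and $\Theta(\epsilon^{-4}\min\{n,\epsilon/\delta\})$ with quantum links. Thus the classical trade-off remains order-optimal for all quantum protocols when $\delta=O(\epsilon/n)$, and fails by an unbounded factor when $n\delta/\epsilon\to\infty$. Against arbitrarily deviating colluders we achieve error $O(\log^2(2n)/(\epsilon\delta)^2)$. For integer inputs and $\epsilon\ge5$, under the first privacy notion, the least $\delta$ that permits exact multiplication is $\Theta(e^{-\epsilon})$ with quantum links and at least $1/6$ with classical links. No computational assumption or trusted setup is used.

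## I. Introduction

The BGW protocol [4] multiplies two secrets with perfect privacy against $\mathsf T$ colluders, but it needs $2\mathsf T+1$ nodes. Cadambe, Devulapalli, Jeong and Calmon [2] showed that $\mathsf T+1$ nodes suffice under differential privacy (DP), and found the best error of additive-noise schemes with linear decoders. Hu and Cadambe [1] attained the same error with erasures and adversaries. For $\epsilon\le1$ and inputs of large range this error is $\Theta(\epsilon^{-4})$ per product, and hence $O(n/\epsilon^4)$ for an inner product.

Is this the real price of unconditional privacy without an honest majority? The converse in [2] covers one round of classical communication. Quantum links are the natural candidate for doing better without computational assumptions. The known impossibility theorems [5], [6] exclude nearly perfect quantum protocols, but they do not give a privacy–accuracy trade-off.

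We determine this trade-off. Classical interaction does not change the order $n/\epsilon^4$. Quantum communication replaces $n$ by $\min\{n,\epsilon/\delta\}$, so for fixed $\epsilon$ and $\delta>0$ the error no longer grows with the dimension. The gain occurs exactly when $\delta\gg\epsilon/n$. In the more conservative regime $\delta=O(\epsilon/n)$, our theorem says that quantum links gain at most a constant factor.

The starting point is that the error in [1], [2] is essentially the product of the two privacy noises. Our owners draw these noises by measuring an entangled pure state, which also yields an estimate of their product. The owner who prepares the state cannot keep a copy of the other owner's noise without disturbing it. The converse turns privacy into one projection per coordinate and shows that each coordinate contracts the characteristic function of the error.

**Related works.** Products of more than two inputs are treated in [3]. For classical two-party inner products, McGregor et al. [7] and Haitner et al. [8] proved that the absolute error is $\Omega_\epsilon(\sqrt n)$ when $\delta=o(1/n)$. Sufficiently accurate computationally private protocols imply oblivious transfer [9]. Theorem 3 extends the $\sqrt n$ bound to quantum protocols. Theorem 1 shows that in our model a condition $\delta=O(1/n)$ is unnecessary for the classical bound and necessary for the quantum one.

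Klauck [10] showed that quantum communication with small leakage can help against honest players. Quantum advantage for two-party DP has been studied by Alabi and Khabiboulline [11]. We claim no priority for that question and do not compare the models in detail. Such advantages depend on what a curious party may do. Our notion follows the specious adversaries of [12], with quantum DP as in [13].

Our schemes use Beaver's masking [14], pure-state embeddings of correlations [15], a Hardy-type state [16], and geometric-phase gates [17]. Running a protocol on superposed inputs is the method of [5], [6].

**Notations.** We write $[n]=\{1,\dots,n\}$, and $[x]_L$ for $x$ clipped to $[-L,L]$. The symbol $\preceq$ is the operator order. Constants in $O,\Omega,\Theta$ are absolute unless indicated.

## II. System Model and Main Results

### A. System Model

Two owners hold $\mathbf a,\mathbf b\in\mathbb G^n$, where $\mathbb G=\gamma\mathbb Z$ and $1/\gamma$ is any positive integer. Two vectors are *adjacent* if they differ in one entry, by at most 1.

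A scheme is a finite sequence of steps among the owners and the $\mathsf N$ nodes, who initially share nothing. In each step one party applies a quantum channel to its registers and sends some of them over private links. An owner's channel may depend on its input. Registers are separable Hilbert spaces. A scheme is *classical* if it uses only private coins and messages from countable alphabets. At the end, node $i$ measures a real number $\tilde C_i$ and reports it to the decoder.

Let $\mathsf K=\mathsf N-\mathsf E-2\mathsf A$. As in [1], any $\mathsf K$ correct results must suffice for linear decoding. For each set $\mathcal S$ of $\mathsf K$ nodes the scheme specifies an estimate $\tilde C=\sum_{i\in\mathcal S}w_i\tilde C_i$. This estimate must work when the other nodes are absent throughout, in which case registers addressed to them stay with the sender.

**Definition 1 (Mean square error).** $\mathtt{MSE}=\max_{\mathcal S}\sup_{\mathbf a,\mathbf b}\mathbb E[(\tilde C-\langle\mathbf a,\mathbf b\rangle)^2]$.

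A *coalition* consists of one owner and at most $\mathsf T$ of the nodes present. As in [1], the decoder does not collude.

**Definition 2 (Undetectable strategy).** A coalition's strategy is undetectable if there is a distribution on its input with the following property. For every input of the other owner, and after every step, the parties outside the coalition have the same joint state as in an honest run with the coalition's input drawn from that distribution.

**Definition 3 ($\mathsf T$-node $(\epsilon,\delta)$-DP).** Fix a set of at least $\mathsf K$ nodes present, a coalition and an undetectable strategy. Let $\sigma_{\mathbf x}$ be the coalition's state just before the nodes report, when the other owner's input is $\mathbf x$. We require, for all such choices,
$$\operatorname{Tr}(M\sigma_{\mathbf x})\le e^\epsilon\operatorname{Tr}(M\sigma_{\mathbf x'})+\delta\qquad\text{for adjacent }\mathbf x,\mathbf x'\text{ and }0\preceq M\preceq I .$$

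*Remark 1.* Recording one's view in a classical scheme is undetectable, so Definition 3 includes the honest-but-curious requirement. Adding the other owner to the coalition changes nothing in the one-round model of [1]. It is needed once interaction is allowed, since an owner who never colludes could deal Beaver triples.

### B. Main Results

Throughout, $\mathsf T<\mathsf K\le2\mathsf T$. Let $\mathtt{MSE}_{\rm c}$ and $\mathtt{MSE}_{\rm q}$ be the infima of $\mathtt{MSE}$ over classical and quantum schemes satisfying $\mathsf T$-node $(\epsilon,\delta)$-DP.

**Theorem 1.** There is an absolute constant $c_0>0$ such that, for $0<\epsilon\le1$ and $0\le\delta\le c_0\epsilon$,
$$\mathtt{MSE}_{\rm c}=\Theta\Big(\frac n{\epsilon^4}\Big),\qquad \mathtt{MSE}_{\rm q}=\Theta\Big(\frac1{\epsilon^4}\min\Big\{n,\frac\epsilon\delta\Big\}\Big).$$
The upper bounds hold for all $\delta\le\epsilon$, and the classical lower bound holds for all $\delta\le\epsilon/36$.

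*Proof:* See Sections III–V and VI-C.

**Theorem 2.** For $0<\delta\le\epsilon\le1$, there is a quantum scheme with
$$\mathtt{MSE}=O\Big(\frac{\log^2(2n)}{\epsilon^2\delta^2}\Big)$$
that satisfies Definition 3 for every strategy, undetectable or not.

*Proof:* See Sections III–V.

The lower bounds come from the next theorem, which uses privacy only for inputs in $\{0,1\}^n$.

**Theorem 3.** Let $\epsilon>0$ and $\delta\ge0$. Run a $\mathsf T$-node $(\epsilon,\delta)$-DP scheme on independent uniform $\mathbf A,\mathbf B\in\{0,1\}^n$, and let $Z=\tilde C-\langle\mathbf A,\mathbf B\rangle$.

(a) If the scheme is classical, then $\mathbb E[Z^2]\ge(1-6\delta)\,n\,(2e^{-\epsilon}/9)^2$.

(b) For every quantum scheme and every real $t$, with $\nu=e^{-\epsilon}/32$,
$$\big|\mathbb E[e^{itZ}]\big|\le\big(1-\nu^2|e^{it}-1|^2\big)^{n/2}+4\sqrt{n\delta}.\tag{1}$$

(c) If $\delta=0$, then (1) holds with $\nu=e^\epsilon/(1+e^\epsilon)^2$, and $\mathbb E[Z^2]\ge n\nu^2$.

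*Proof:* See Sections VI-A and VI-B.

*Remark 2.* Esseen's inequality [18] states that $\mathbb P(|Z|\le u)=O\big(u\int_{|t|\le1/u}|\mathbb E e^{itZ}|\,dt\big)$. Hence (1) gives $\mathbb P(|Z|\le u)=O(ue^\epsilon/\sqrt n+\sqrt{n\delta})$ for $u\ge1$. The bound therefore concerns typical errors. It also covers the usual two-party problem, in which one party outputs the whole estimate.

For large $\epsilon$ there is a separation even for the scalar products studied in [1].

**Theorem 4.** Let $\mathbb G=\mathbb Z$, $n\ge1$ and $\epsilon\ge5$. There is a $\mathsf T$-node $(\epsilon,14e^{-\epsilon})$-DP quantum scheme with $\mathtt{MSE}=0$. Every $\mathsf T$-node $(\epsilon,\delta)$-DP scheme with $\mathtt{MSE}=0$ has $\delta\ge e^{-\epsilon}/12$, and every such classical scheme has $\delta\ge1/6$.

*Proof:* See Sections III-A, V-A and VI-D.

## III. Proposed Coding Schemes

All our schemes begin with a phase that does not involve the inputs. It gives the first owner a noise vector $\mathbf R\in\mathbb G^n$. It gives the second owner a noise vector $\mathbf S\in\mathbb G^n$ and an integer $Y$. The owners then send
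$$\hat{\mathbf a}=\mathbf a+\mathbf R,\qquad\hat{\mathbf b}=\mathbf b+\mathbf S$$
to every node, together with Shamir shares of $\mathbf R$, $\mathbf S$ and $Y$.

To share $v\in\mathbb G$, an owner gives node $i$ the value $p_v(i)$, where
$$p_v(x)=v+\frac\gamma{\mathsf N!}\sum_{k=1}^{\mathsf T}c_kx^k .$$
The $c_k$ are independent integers with probabilities proportional to $e^{-|c|/\Gamma}$, for a large $\Gamma$. Vectors are shared entrywise. Node $i$ reports
$$\tilde C_i=\langle\hat{\mathbf a},\hat{\mathbf b}\rangle-\langle\hat{\mathbf a},p_{\mathbf S}(i)\rangle-\langle p_{\mathbf R}(i),\hat{\mathbf b}\rangle+p_Y(i).$$
This is a polynomial in $i$ of degree at most $\mathsf T$, with constant term
$$\tilde C=\langle\mathbf a,\mathbf b\rangle+Y-\langle\mathbf R,\mathbf S\rangle.\tag{2}$$
Only the first phase is quantum. Its purpose is to make $Y$ close to $\langle\mathbf R,\mathbf S\rangle$.

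### A. Illustrative Example

**Scheme 1** (for Theorem 4). Let $q=2e^{-\epsilon}$ and $|g\rangle=\sum_{k\in\mathbb Z\setminus\{0\}}q^{|k|/2}|k\rangle$. For each coordinate $j$, the first owner prepares the state proportional to
$$|0\rangle|0\rangle+|g\rangle|0\rangle+|0\rangle|g\rangle\tag{3}$$
and sends the second register to the other owner. They measure their registers to obtain $R_j$ and $S_j$, and set $Y=0$.

At most one of $R_j,S_j$ is nonzero, so (2) is exact. Nevertheless, Section V-A shows that each noise still protects its input.

### B. General Schemes

Now let $\epsilon\le1$. Let $f$ be the distribution on $\mathbb G^n$ with $f(\mathbf r)\propto e^{-\epsilon\|\mathbf r\|_1/2}$. Its entries are independent and satisfy
$$\mathbb E R_j^2\le8/\epsilon^2,\qquad\mathbb ER_j^4=O(\epsilon^{-4}),\qquad\mathbb P(|R_j|>x)\le2e^{-\epsilon x/2}.$$

For $\tau>0$, let $h\in L^2(\mathbb R)$ have Fourier transform $\sqrt{2\tau/\pi}\cos(\tau t)$ for $|t|\le\pi/(2\tau)$, and zero elsewhere. By Plancherel's theorem,
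$$\|h\|=1,\qquad\int y^2|h(y)|^2dy=\tau^2,\qquad\|h(\cdot-x)-h\|\le\frac{\pi|x|}{2\tau}.\tag{4}$$

**Scheme 2** (classical). The owners draw $\mathbf R,\mathbf S\sim f$ independently and set $Y=0$. This is the mechanism underlying [1], [2], in a form where nodes may hold several numbers.

**Scheme 3** (for Theorem 1). Let $\tau^2=120/(\epsilon^3\delta)$. The first owner prepares the pure state with wave function
$$\Omega(\mathbf r,\mathbf s,y)=\sqrt{f(\mathbf r)f(\mathbf s)}\;h\big(y-\langle\mathbf r,\mathbf s\rangle\big)\tag{5}$$
and sends the registers $(\mathbf s,y)$ to the second owner. The first owner measures $\mathbf R$. The second measures $\mathbf S$ and the nearest integer $Y$ to $y$.

**Scheme 4** (for Theorem 2). Let
$$L^2=48\ln(2n),\qquad\tau=\frac{60L^2}{\epsilon\delta},\qquad\alpha=\tau^{-1/2}.$$
The owners draw $\mathbf R,\mathbf S\sim f$ independently. The second owner keeps a register in state $h$, with position $y$ and momentum $\hat t$. Thus $|\hat t|\le\pi/(2\tau)$, and $e^{-i\hat tx}$ shifts $y$ by $x$.

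The first owner prepares $n$ oscillators in the vacuum state. Their quadratures satisfy $[\hat x_j,\hat p_j]=i$ and have variance $1/2$. Define
$$U_{\mathbf R}=\exp\Big(-i\alpha\sum_jR_j[\hat p_j]_L\Big),\qquad V_{\mathbf S}=\exp\Big(-i\alpha\tau\,\hat t\sum_jS_j[\hat x_j]_L\Big).$$
The owners pass the oscillators back and forth and apply, in turn, $U_{\mathbf R}$, $V_{\mathbf S}$, $U_{\mathbf R}^{-1}$ and $V_{\mathbf S}^{-1}$. An owner who fails to receive the oscillators uses fresh ones. Finally, the second owner measures the nearest integer $Y$ to $[y]_M$, where $M=n^2/\epsilon^2$.

## IV. Error Correction and Accuracy Analysis

In every scheme the correct reports form a Reed–Solomon codeword of dimension $\mathsf T+1$. Any $\mathsf K\ge\mathsf T+1$ of them give (2) by linear interpolation. When all nodes take part, the minimum distance is $\mathsf N-\mathsf T\ge\mathsf E+2\mathsf A+1$. The decoder therefore recovers exactly the same value after $\mathsf E$ erasures and $\mathsf A$ arbitrary errors.

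Put $W=\langle\mathbf R,\mathbf S\rangle$, so that $\mathtt{MSE}=\mathbb E[(Y-W)^2]$. Scheme 2 has $\mathtt{MSE}\le64n/\epsilon^4$. By (4), Scheme 3 has $\mathtt{MSE}\le(\tau+\frac12)^2=O(1/(\epsilon^3\delta))$.

For Scheme 4, first remove the clipping from the four gates. The gates are then displacements, and
$$V_{\mathbf S}^{-1}U_{\mathbf R}^{-1}V_{\mathbf S}U_{\mathbf R}=e^{-i\alpha^2\tau\hat tW}=e^{-i\hat tW}.$$
In this ideal run, $\mathbb E[(y-W)^2]=\tau^2$.

We now bound the effect of clipping. Since $\delta\le\epsilon$, all $|R_j|$ and $|S_j|$ are at most $L/(\pi\alpha)$, except with probability $4ne^{-L^2}$. Assume they are.

For each value of $\hat t$, every intermediate state of the ideal run is a product of coherent states whose quadrature means are at most $L/2$ in magnitude. A given quadrature therefore exceeds $L$ in magnitude with probability at most $2e^{-L^2/4}$. A clipped gate agrees with the unclipped gate on the subspace where its $n$ quadratures lie in $[-L,L]$. On the ideal state the two gates thus differ in norm by at most $2\sqrt{2n}\,e^{-L^2/8}$.

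Summing over the four gates, the real and ideal laws of $(\mathbf R,\mathbf S,y)$ are within total variation distance
$$12\sqrt n\,e^{-L^2/8}+4ne^{-L^2}\le16n(2n)^{-6}\le\frac1{4n^4}.$$
Hence, in the real run,
$$\mathbb E\big[([y]_M-[W]_M)^2\big]\le\tau^2+\frac{4M^2}{4n^4}=\tau^2+\epsilon^{-4}.$$
Also $\mathbb E[(W-[W]_M)^2]\le\mathbb E[W^4]/M^2=O(\epsilon^{-4})$. Rounding changes $Y$ by at most $1/2$, so $\mathtt{MSE}=O(\tau^2)$, as claimed in Theorem 2.

## V. Differential Privacy Analysis

**Lemma 1.** For every $\zeta>0$ there is a $\Gamma$ such that the laws of any $\mathsf T$ or fewer shares of $v$ and of $v'$ agree pointwise up to a factor $e^{\zeta|v-v'|}$.

*Proof:* For a set $\mathcal T$ of at most $\mathsf T$ nodes, add $(v'-v)\prod_{i\in\mathcal T}(1-x/i)$ to $p_v$. This gives a sharing of $v'$ with the same values on $\mathcal T$. It shifts $(c_k)$ by an integer vector of $\ell_1$ norm $O_{\mathsf N}(|v-v'|/\gamma)$. Take $\Gamma$ large. ∎

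Consider Scheme 2 with $\hat{\mathbf a}$ fixed. An adjacent change of $\mathbf a$ is an adjacent change of $\mathbf R$, which changes the probability of the coalition's view by a factor of at most $e^{\epsilon/2+\zeta}$. The same holds for $\mathbf b$. Scheme 2 is therefore $(\epsilon,0)$-DP when $\zeta\le\epsilon/2$.

In the other schemes, replace the honest owner's shares by shares of zero. By Lemma 1, this changes the coalition's state by trace distance at most $\zeta\,\mathbb E\|\mathbf R\|_1$ or $\zeta\,\mathbb E[\|\mathbf S\|_1+|Y|]$. These expectations are bounded uniformly over the permitted strategies. The shares thus add an arbitrarily small amount to $\delta$, and we omit them below.

Schemes 1 and 3 have a single quantum message. Suppose the first owner belongs to the coalition. Undetectability forces this message to have the prescribed reduced state. Purifications are unique up to an isometry, so the coalition's registers are obtained from the first register of (3) or (5) by a local operation. Nothing else that either coalition sends reaches the honest owner. It therefore suffices to analyze the prescribed states.

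### A. Scheme 1

By symmetry and independence of the coordinates, consider one coordinate of $\mathbf a$. Given $R=r$, the other register has the unnormalized state vector
$$v_0=|0\rangle+|g\rangle,\qquad v_r=q^{|r|/2}|0\rangle\quad(r\ne0).$$
If $r,r'$ are nonzero and adjacent, then $v_rv_r^\dagger\preceq q^{-1}v_{r'}v_{r'}^\dagger$. Using $(u+w)(u+w)^\dagger\preceq2uu^\dagger+2ww^\dagger$, we also have
$$v_0v_0^\dagger\preceq\tfrac2q\,v_{\pm1}v_{\pm1}^\dagger+2|g\rangle\langle g|,\qquad v_{\pm1}v_{\pm1}^\dagger\preceq2q\,v_0v_0^\dagger+2q|g\rangle\langle g|.$$
All multiplicative factors are at most $2/q=e^\epsilon$.

The norm of (3) is at least 1, and $q\le1/4$. Summing over $\hat a$, the additive loss is at most
$$(2+2q)\|g\|^2=\frac{(2+2q)\,2q}{1-q}\le\frac{40}3e^{-\epsilon}<14e^{-\epsilon}.$$
This proves the first claim of Theorem 4.

### B. Schemes 3 and 4

**Lemma 2.** Let $\epsilon\le1$ and $\mathbf R\sim f$. Suppose that, given $\mathbf R=\mathbf r$, the coalition holds part of a unit vector $\Phi_{\mathbf r}$ that does not depend on $\mathbf a$. Suppose also that $\|\Phi_{\mathbf r}-\Phi_{\mathbf r'}\|^2\le\epsilon\delta/6$ for adjacent $\mathbf r,\mathbf r'$. Then its state together with $\mathbf a+\mathbf R$ is $(\epsilon,\delta/2)$-DP.

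*Proof:* Fix adjacent $\mathbf a,\mathbf a'$ and a value $\hat{\mathbf a}$. Put $\mathbf r=\hat{\mathbf a}-\mathbf a$ and $\mathbf r'=\hat{\mathbf a}-\mathbf a'$. For any test $0\preceq M_{\hat{\mathbf a}}\preceq I$,
$$\|M_{\hat{\mathbf a}}^{1/2}\Phi_{\mathbf r}\|^2\le\Big(1+\frac\epsilon2\Big)\|M_{\hat{\mathbf a}}^{1/2}\Phi_{\mathbf r'}\|^2+\Big(1+\frac2\epsilon\Big)\frac{\epsilon\delta}6 .$$
The last term is at most $\delta/2$. Multiply by $f(\mathbf r)$, use $f(\mathbf r)\le e^{\epsilon/2}f(\mathbf r')$ in the first term on the right, and sum over $\hat{\mathbf a}$. ∎

In Scheme 3, take $\Phi_{\mathbf r}(\mathbf s,y)=\sqrt{f(\mathbf s)}\,h(y-\langle\mathbf r,\mathbf s\rangle)$. If $\mathbf r,\mathbf r'$ are adjacent and differ in entry $j$, then (4) gives
$$\|\Phi_{\mathbf r}-\Phi_{\mathbf r'}\|^2\le\frac{\pi^2\,\mathbb E S_j^2}{4\tau^2}\le\frac{2\pi^2}{\epsilon^2\tau^2}\le\frac{\epsilon\delta}6 .$$
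This bound does not depend on $n$. To protect $\mathbf b$, condition on $\mathbf S=\mathbf s$. The vector on the registers $(\mathbf r,y)$ has the same form, and the coalition holds part of it.

In Scheme 4, purify an arbitrary strategy. Let $\Phi$ be the global state just after the honest owner's second gate, given that owner's noise. The noise enters only through those two gates. For adjacent noise vectors,
$$\|U_{\mathbf r}-U_{\mathbf r'}\|\le\alpha L,\qquad\|V_{\mathbf s}-V_{\mathbf s'}\|\le\pi\alpha L/2 .$$
The second bound holds because the register $y$ never leaves its owner and $\hat t$ commutes with the gates. In either case the two global states have squared distance at most $\pi^2\alpha^2L^2\le\epsilon\delta/6$, whatever the coalition does.

Lemma 2 now applies to both schemes. This proves Theorem 2. Taking the better of Schemes 2 and 3 proves the upper bounds in Theorem 1.

## VI. Converse

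Fix a set $\mathcal S$ of $\mathsf K\le2\mathsf T$ nodes, with all others absent, and split it into two sets of at most $\mathsf T$ nodes. Call the first owner together with the first set Alice, and call the rest Bob. Each is a coalition. The estimate is $\tilde C=X+X'$, where Alice obtains $X$ and Bob obtains $X'$. Write $\lambda=e^\epsilon$.

### A. Classical Schemes

We prove Theorem 3(a), assuming $\mathbb E[Z^2]<\infty$. Let $\Pi$ be the transcript between Alice and Bob. Given $\Pi$, the pairs $(\mathbf A,X)$ and $(\mathbf B,X')$ are independent. Since their sum is square integrable, so are $X$ and $X'$ given $\Pi$. Define
$$\xi_j=A_j-\mathbb E[A_j\mid\Pi,A_{<j}],\qquad\xi'_j=B_j-\mathbb E[B_j\mid\Pi,B_{>j}].$$

Given $\Pi$, the products $\xi_j\xi_j'$ are orthogonal to each other, to $X$ and to $X'$. They are also orthogonal to $A_kB_k$ for $k\ne j$: use $\xi_j$ if $k<j$, and $\xi_j'$ if $k>j$. Their inner product with $A_jB_j$ equals their squared norm. Bessel's inequality gives
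$$\mathbb E[Z^2]\ge\sum_j\mathbb E\big[\operatorname{Var}(A_j\mid\Pi,A_{<j})\operatorname{Var}(B_j\mid\Pi,B_{>j})\big].\tag{6}$$

Let $\mathcal G$ be the set of values of $(\Pi,A_{<j})$ at which the posterior odds of $A_j=1$ exceed $2\lambda$. Privacy gives
$$\mathbb P(\mathcal G\mid A_j=1)\le\lambda\,\mathbb P(\mathcal G\mid A_j=0)+\delta\le\tfrac12\mathbb P(\mathcal G\mid A_j=1)+\delta .$$
Thus $\mathbb P(\mathcal G\mid A_j=1)\le2\delta$ and $\mathbb P(\mathcal G\mid A_j=0)\le\delta$, so $\mathbb P(\mathcal G)\le3\delta/2$.

Apply this to both values of $A_j$ and both values of $B_j$. With probability at least $1-6\delta$, both variances in the $j$-th term of (6) are at least $2\lambda/(1+2\lambda)^2\ge2/(9\lambda)$. This proves part (a). ∎

### B. Quantum Schemes

Let Alice and Bob implement every channel by an isometry and keep the environment. On inputs $\mathbf a,\mathbf b$ they end with a pure state $\Psi_{\mathbf{ab}}$. By Naimark dilation, $X$ and $X'$ are self-adjoint operators on their respective workspaces. Put
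$$\Psi_{\mathbf a}=2^{-n/2}\sum_{\mathbf b}|\mathbf b\rangle\Psi_{\mathbf{ab}},\qquad\Psi=2^{-n/2}\sum_{\mathbf a}|\mathbf a\rangle\Psi_{\mathbf a},$$
where each side holds its own input register. Measuring the commuting observables $A_j,B_j,X,X'$ on $\Psi$ reproduces the law of $Z$.

Running on a uniform superposition of inputs is undetectable, because the other side sees an honest run on a uniform input. Bob's reduced states $\sigma_{\mathbf a}$ of $\Psi_{\mathbf a}$ therefore satisfy Definition 3. The same holds with the roles exchanged.

**Lemma 3.** For adjacent $\mathbf a,\mathbf a'\in\{0,1\}^n$, there is an operator $F$ on Alice's workspace with $\|F\|\le\sqrt\lambda$ and $\|F\Psi_{\mathbf a}-\Psi_{\mathbf a'}\|^2\le\delta$.

*Proof:* Let $\Delta$ be the positive part of $\sigma_{\mathbf a'}-\lambda\sigma_{\mathbf a}$. Privacy gives $\operatorname{Tr}\Delta\le\delta$. Regard $\Psi_{\mathbf a}$ as a Hilbert–Schmidt operator $D_{\mathbf a}$ into Bob's space, so that $\sigma_{\mathbf a}=D_{\mathbf a}D_{\mathbf a}^\dagger$.

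Douglas's lemma [19] states that $DD^\dagger\preceq GG^\dagger$ implies $D=GC$ for a contraction $C$. Apply it with $D=D_{\mathbf a'}$ and $G=[\sqrt\lambda D_{\mathbf a}\ \ \Delta^{1/2}]$. This gives
$$D_{\mathbf a'}=\sqrt\lambda\,D_{\mathbf a}C_1+\Delta^{1/2}C_2$$
with contractions $C_1,C_2$. The last term has squared Hilbert–Schmidt norm at most $\delta$. Take $F=\sqrt\lambda\,C_1^T$. ∎

Call a projection $P$ *$\nu$-balanced* for a $\{0,1\}$-valued observable $A$ if every unit vector $v$ in its range satisfies $\|Av\|^2\|(I-A)v\|^2\ge\nu$.

**Lemma 4.** For each $j$, Alice has a projection $P_j$ that commutes with $A_k$ for all $k\ne j$, is $\nu$-balanced for $A_j$, and satisfies $\|(I-P_j)\Psi\|^2\le4\delta$. Here $\nu$ is as in Theorem 3(b), or as in Theorem 3(c) if $\delta=0$. Bob has projections $Q_j$ with the same properties for $B_j$.

*Proof:* For each $\mathbf a$, let $\mathbf a^j$ be $\mathbf a$ with bit $j$ flipped, and let $F_{\mathbf a}$ be given by Lemma 3 for the pair $\mathbf a,\mathbf a^j$. The operator $F=\sum_{\mathbf a}|\mathbf a^j\rangle\langle\mathbf a|\otimes F_{\mathbf a}$ flips $A_j$ and commutes with the other $A_k$. It satisfies $\|F\|\le\sqrt\lambda$ and $\|(F-I)\Psi\|^2\le\delta$.

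Let $P_j$ be the spectral projection of $(F-I)^\dagger(F-I)$ on $[0,1/4]$. It commutes with $A_k$ for $k\ne j$, and Markov's inequality gives $\|(I-P_j)\Psi\|^2\le4\delta$.

Split a unit vector in its range as $v=v_0+v_1$ according to $A_j$. From $\|Fv-v\|\le1/2$ we get $\|v_1\|\le\sqrt\lambda\|v_0\|+1/2$. Since $\|v_0\|+\|v_1\|\ge1$,
$$\|v_0\|^2\ge\frac1{4(1+\sqrt\lambda)^2}\ge\frac1{16\lambda}.$$
The same bound holds for $v_1$. One of the two squared norms is at least $1/2$, so their product is at least $1/(32\lambda)$.

If $\delta=0$, project onto $\ker(F-I)$ instead. Then $\|v_1\|^2/\|v_0\|^2\in[1/\lambda,\lambda]$, and the product is at least $\lambda/(1+\lambda)^2$. ∎

**Lemma 5.** If Alice's projection $P$ is $\nu$-balanced for $A$, and Bob's projection $Q$ is $\nu$-balanced for $B$, then
$$\|Pe^{-itAB}Q\|^2\le1-\nu^2|e^{it}-1|^2 .$$

*Proof:* For $x\in\{0,1\}$, restrict the projection onto $\{A=x\}$ to the range of $P$, and write its polar decomposition as $J_xp_x^{1/2}$. Then $p_0+p_1=I$ and $p_0p_1\succeq\nu I$. The $J_x$ are isometries with orthogonal ranges. Define $J'_y$ and $q_y$ for Bob in the same way. Then
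$$Pe^{-itAB}Q=\sum_{x,y}(I\otimes J_y')\big(e^{-itxy}\,p_x^{1/2}\otimes q_y^{1/2}\big)(J_x^\dagger\otimes I).$$
Its norm is at most that of the $2\times2$ block matrix formed by the middle factors.

These factors commute, so by the spectral theorem we may treat $p_x,q_y$ as numbers. The resulting scalar matrix has singular values $s_1\ge s_2$ with
$$s_1^2+s_2^2=1,\qquad s_1^2s_2^2=p_0p_1q_0q_1|e^{it}-1|^2\ge\nu^2|e^{it}-1|^2 .$$
Hence $s_1^2=1-s_2^2\le1-\nu^2|e^{it}-1|^2$. ∎

*Proof of Theorem 3(b), (c):* Let $G_j=e^{-itA_jB_j}$, so that
$$\mathbb E[e^{itZ}]=\langle\Psi|\,e^{itX}G_1\cdots G_n\,e^{itX'}|\Psi\rangle .$$

We use Sen's union bound [20], in the form
$$\|\Psi-P_n\cdots P_1\Psi\|^2\le\sum_j\|(I-P_j)\Psi\|^2\le4n\delta .$$
It follows by induction from the orthogonal decomposition $\Psi-P_k\Phi=(I-P_k)\Psi+P_k(\Psi-\Phi)$. The same bound holds for the $Q_j$, in any order. Thus $\mathbb E[e^{itZ}]$ is within $4\sqrt{n\delta}$ of
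$$\langle\Psi|\,P_1\cdots P_n\,e^{itX}G_1\cdots G_n\,e^{itX'}\,Q_1\cdots Q_n|\Psi\rangle .\tag{7}$$

Put $P_j'=e^{-itX}P_je^{itX}$ and $Q_j'=e^{itX'}Q_je^{-itX'}$. These projections remain $\nu$-balanced, because $X$ and $X'$ commute with the inputs. They commute with $G_k$ for $k\ne j$, and every $P'_j$ commutes with every $Q'_k$. The operator in (7) therefore equals
$$e^{itX}\,(P_1'G_1Q_1')(P_2'G_2Q_2')\cdots(P_n'G_nQ_n')\,e^{itX'}.$$
Applying Lemma 5 to each factor proves (1).

If $\delta=0$ and $\mathbb E[Z^2]<\infty$, square (1) and compare the terms of order $t^2$ as $t\to0$. This gives $\operatorname{Var}(Z)\ge n\nu^2$. ∎

### C. Lower Bounds in Theorem 1

Let $m=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Run the scheme on $m\mathbf A$ and $m\mathbf B$, and divide the estimate by $m^2$. Chaining Definition 3 along $m$ adjacent inputs shows that the resulting scheme for bits is $(1,\delta')$-DP, with $\delta'=3\delta/\epsilon$. Its error $Z$ satisfies $\mathtt{MSE}\ge m^4\,\mathbb E[Z^2]$.

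For a classical scheme with $\delta\le\epsilon/36$, we have $1-6\delta'\ge1/2$. Theorem 3(a) gives $\mathtt{MSE}=\Omega(n/\epsilon^4)$.

For a quantum scheme, let $\nu=1/(32e)$, $c_1=\nu^4/400$ and $c_0=c_1/3$. Use only
$$k=\min\{n,\lfloor c_1/\delta'\rfloor\}\ge1$$
coordinates, with $k=n$ if $\delta=0$, and set the others to zero. Take $t=k^{-1/2}$, so that $|e^{it}-1|^2\ge0.9/k$. By (1),
$$1-\frac{\mathbb E[Z^2]}{2k}\le\operatorname{Re}\mathbb E[e^{itZ}]\le e^{-0.45\nu^2}+4\sqrt{c_1}\le1-\frac{\nu^2}5 .$$
Hence $\mathtt{MSE}\ge\frac25\nu^2km^4=\Omega(\epsilon^{-4}\min\{n,\epsilon/\delta\})$. ∎

### D. Lower Bounds in Theorem 4

The classical claim follows from Theorem 3(a). For the quantum claim, use one binary coordinate and set the others to zero. Suppose that $\delta<1/(12\lambda)$.

Exactness gives $e^{i\pi(X+X')}\Psi_{ab}=(-1)^{ab}\Psi_{ab}$. Let $F$ be given by Lemma 3 for $a=0$ and $a'=1$, and put $F'=e^{i\pi X}Fe^{-i\pi X}$. Since $e^{-i\pi X}\Psi_0=e^{i\pi X'}\Psi_0$, we have
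$$F'\Psi_0=e^{i\pi(X+X')}F\Psi_0 .$$
This vector is within $\sqrt\delta$ of $(-1)^B\Psi_1$, while $F\Psi_0$ is within $\sqrt\delta$ of $\Psi_1$. The average $H=(F+F')/2$ therefore satisfies $\|H\|\le\sqrt\lambda$ and
$$\|H\Psi_{00}-\Psi_{10}\|^2+\|H\Psi_{01}\|^2\le2\delta .$$

Let Alice use input 0 and apply the test $H^\dagger H/\lambda$. If $b=0$, it accepts with probability at least $(1-\sqrt{2\delta})^2/\lambda\ge1/(4\lambda)$. If $b=1$, it accepts with probability at most $2\delta/\lambda$. Privacy of $b$ now gives $1/(4\lambda)\le3\delta$, a contradiction. ∎

## VII. Conclusion

With linear decoding from at most $2\mathsf T$ nodes, $\epsilon\le1$ and $\delta\le c_0\epsilon$, we determined the order of the optimal error of private inner products over classical and quantum links. Quantum links replace the dimension $n$ by $\min\{n,\epsilon/\delta\}$, with no loss in tolerance to erasures and erroneous results.

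The characterization is tight for undetectable strategies. Against arbitrary strategies, when $n$ is large and $\epsilon$ is fixed, a gap remains between the lower bound of order $1/\delta$ and the upper bound of order $\log^2(2n)/\delta^2$. We have not optimized the constants, and we assume noiseless quantum links.
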